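\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\d{\partial}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\div{\mathrm{div}}
\def\Tr{\mathrm{Tr}}
\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}

\begin{document}
\title{\bf\Large A Short Proof of Strict $\chi^2$-Divergence Decay for Smooth Densities in Dissipative Stochastic Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We consider stochastic Hamiltonian systems with Langevin damping, a smooth potential, and smooth positive definite position-dependent mass, damping and diffusion matrices which satisfy the Einstein relation. A recent theorem of Vladimirov states that, under regularity conditions, the $\chi^2$-divergence of the state distribution from the Maxwell-Boltzmann measure decreases strictly until equilibrium is reached. We give a short proof, assuming only that the state process exists for all times and has a smooth density with finite divergence. Expanding a square shows that the divergence can stay constant only if the density ratio is constant along trajectories. The Ito lemma then forces this ratio to equal one. The proof does not differentiate the divergence, and it needs neither spectral theory nor growth conditions on the coefficients. If the density ratio is also mean-square differentiable in time, the same inequality identifies the moments when the dissipation rate vanishes and shows that, before equilibrium, they are isolated.

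\vspace{3mm}
\noindent\textbf{MSC codes:} 60H10, 35Q84, 82C31, 37H30, 94A17.

\vspace{3mm}
\noindent\textbf{Keywords:} dissipative stochastic Hamiltonian system; $\chi^2$-divergence; Renyi's relative entropy; Lyapunov functional; Ito lemma.

\section{Introduction}
\label{sec:intro}

In a dissipative stochastic Hamiltonian (DSH) system, friction and noise act on the momentum and reach the position only through the velocity. The dissipation rate of a relative entropy can therefore vanish away from equilibrium, as is well known for degenerate Fokker-Planck-Kolmogorov equations (FPKEs) \cite{AE,DV}. As in the Barbashin-Krasovskii-LaSalle (BKL) invariance principle \cite{BK,L}, the question is whether such a break in dissipation can last.

For DSH systems with position-dependent mass, damping and diffusion, Vladimirov answered this in the negative, under regularity conditions, for the Kullback-Leibler relative entropy \cite{V23} and for the $\chi^2$-divergence, which is equivalent to Renyi's second-order relative entropy \cite[Theorem~3]{V26}. The proof in \cite{V26} relates the FPKE to a family of quantum harmonic oscillators and uses their ground states to find the zeros of the first time derivative of the divergence. It then computes the third derivative at those zeros.

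Kinetic theory suggests a shorter route. One derives the entropy dissipation identity, whose rate vanishes only at local Maxwellians, and observes that a local Maxwellian which solves the equation is the global equilibrium; see Desvillettes and Villani \cite{DV} for constant mass and damping. That identity, like the skew-symmetry of the Poisson bracket used in \cite{V26}, rests on integration by parts over the whole phase space. For coefficients of unrestricted growth, the flux at infinity needs a separate argument. Available justifications of such identities include energy cutoffs, for unit mass and a coercive potential \cite{LL}, and time reversal with Girsanov theory, under global conditions on the coefficients \cite[Corollary~1.6]{FJ}.

The purpose of this paper is to prove \cite[Theorem~3]{V26} without any dissipation identity. We keep the system of \cite{V26}, but assume of the state density only that it is smooth and has finite divergence. The decrement of the divergence over a time interval bounds the mean-square increment of the density ratio along trajectories started from equilibrium. If the decrement is zero, the ratio along a trajectory is a constant Ito process. Its vanishing diffusion term makes the ratio independent of the momentum, and its vanishing drift then makes it independent of the position.

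The ingredients have known antecedents. The bound is the data-processing inequality \cite{PW} with its remainder retained. In the absence of explosion, it expresses the orthogonality of increments of the backward martingale studied by Fontbona and Jourdain \cite{FJ}, which is the closest earlier work in method. The last step is a pathwise form of the local Maxwellian observation above. We also use the subinvariance of the equilibrium measure, a property of a familiar kind (see \cite{LST} for nondegenerate diffusions), and prove it from the divergence form of the generator, which appears, for example, in \cite{MCF}. Our contribution is to combine these into a short complete proof. It uses no result of \cite{V23,V26} and relies only on textbook facts about stochastic differential equations (SDEs).

Section~\ref{sec:sys} specifies the system and the assumptions. Section~\ref{sec:inv} treats the equilibrium measure, and Section~\ref{sec:dec} bounds the decrement of the divergence. Section~\ref{sec:strict} proves the main theorem. Section~\ref{sec:break}, which that proof does not need, recovers the description of break times in \cite[Theorem~2]{V26} and their isolation, under a differentiability assumption weaker than the one made there. Section~\ref{sec:conc} concludes.

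\section{Stochastic Hamiltonian Dynamics}
\label{sec:sys}

Let $S:=\mR^{n-r}\times\mathbb{T}^r$ be the position space, where $\mathbb{T}:=\mR/(2\pi\mathbb{Z})$ and $0\le r\le n$. Points of the phase space $\cX:=S\times\mR^n$ are written as $x=(q,p)$. Integrals without a specified domain are Lebesgue integrals over $\cX$. A prime denotes the gradient in $x$, and $\|v\|_N^2:=v^\rT Nv$.

The potential $V:S\to\mR_+$ and the symmetric positive definite mass and diffusion matrices $M(q)$, $G(q)$ are infinitely differentiable. For a given $\beta>0$, the Hamiltonian, the damping matrix and the Maxwell-Boltzmann probability density function (PDF) are
\begin{equation}
\label{H}
  H(x):=V(q)+\frac12\|p\|_{M(q)^{-1}}^2,\qquad
  F:=\frac{\beta}{2}G,\qquad
  f_*:=\frac{\mathrm{e}^{-\beta H}}{\int \mathrm{e}^{-\beta H}},
\end{equation}
where the integral is assumed to be finite. The second equality is the Einstein relation. The DSH system is governed by
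\begin{equation}
\label{SDE}
  \rd X_t=a(X_t)\rd t+b(X_t)\rd W_t,\qquad
  a:=\begin{bmatrix}M^{-1}p\\-\d_qH-FM^{-1}p\end{bmatrix},\qquad
  b:=\begin{bmatrix}0\\ \sqrt G\end{bmatrix},
\end{equation}
where $W$ is a standard Wiener process in $\mR^n$, independent of $X_0$. In terms of the Poisson bracket $\{\varphi,H\}:=\d_q\varphi^\rT\d_pH-\d_p\varphi^\rT\d_qH$, the generator is
\begin{equation}
\label{L}
  \cL\varphi=\{\varphi,H\}-p^\rT M^{-1}F\d_p\varphi+\frac12\Tr(G\d_p^2\varphi).
\end{equation}
As in \cite{V26}, the state $X_t$ is defined for all $t\ge0$ and has a PDF $f_t$. The PDF ratio and the $\chi^2$-divergence are
\begin{equation}
\label{K}
  \theta_t:=\frac{f_t}{f_*},\qquad
  K(t):=\int(\theta_t-1)^2f_*=R(t)-1,\qquad
  R(t):=\int\theta_t^2f_*=\bE\theta_t(X_t),
\end{equation}
and $\ln R(t)$ is Renyi's second-order relative entropy. We assume that
\begin{equation}
\label{ass}
  f_\bullet(\cdot)\in C^\infty(\mR_+\times\cX),\qquad K(t)<+\infty\quad\text{for all }t\ge0.
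\end{equation}
Both conditions hold under the hypotheses of \cite[Theorem~3]{V26}. The first is one of those hypotheses. The second follows from the requirement there that $t\mapsto f_t/\sqrt{f_*}$ be an infinitely differentiable map into $L^2(\cX)$. The remaining hypotheses, rapid decrease of $f_t$ and positivity of the position PDF, will not be needed.

The coefficients of (\ref{SDE}) are locally Lipschitz. Hence, for any initial distribution, there is a solution up to an explosion time, unique both pathwise and in law. Changing the coefficients outside a bounded open set does not affect the solution before it leaves that set \cite[Chapter~IV]{IW}.

Let $Y$ be the solution of (\ref{SDE}) whose initial condition $Y_0$ has the PDF $f_*$, and let $\zeta\in(0,+\infty]$ be its explosion time. Thus $\zeta_k\uparrow\zeta$, where $\zeta_k$ is the exit time of $Y$ from the set $B_k\subset\cX$ on which the vector of nonangular coordinates has norm less than $k$. We will not need to know whether $\zeta=+\infty$. The notation $\bE(\,\cdot\,;u<\zeta)$ means the expectation restricted to the event $\{u<\zeta\}$.

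\section{Subinvariance of Equilibrium Measure}
\label{sec:inv}

The generator (\ref{L}) has the divergence form
\begin{equation}
\label{div}
  \cL\varphi=\frac1{f_*}\div(f_*A\varphi'),\qquad
  A:=\frac1\beta\begin{bmatrix}0&I_n\\-I_n&F\end{bmatrix}.
\end{equation}
Indeed, since $f_*'=-\beta f_*H'$, the right-hand side is the sum of $-\beta H'^\rT A\varphi'=\{\varphi,H\}-p^\rT M^{-1}F\d_p\varphi$ and $\div(A\varphi')=\frac12\Tr(G\d_p^2\varphi)$.

The next lemma is the usual invariance of $f_*$, in a form which allows for explosion. We include a proof because no growth conditions have been imposed.

\begin{lem}
\label{lem:inv}
For any $u\ge0$ and any Borel function $\varphi:\cX\to\mR_+$,
\begin{equation}
\label{sub}
  \bE(\varphi(Y_u);\,u<\zeta)\le\int\varphi f_*.
\end{equation}
\end{lem}

\begin{proof}
Since (\ref{sub}) compares two finite Borel measures, it suffices to consider smooth $\varphi\ge0$ of compact support. Take a smooth function $c$ of compact support with $c=1$ on $B_k$. The operator
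$$
  \cL_c v:=\frac1{f_*}\div(c^2f_*Av')=c^2\cL v+2c\,c'^\rT Av'
$$
is the generator of the SDE with the smooth compactly supported coefficients $c^2a+2cA^\rT c'$ and $cb$. Its solution $Z$, with $Z_0=Y_0$ and the same Wiener process, exists for all times and coincides with $Y$ before $\zeta_k$.

For any SDE whose coefficients are smooth and bounded together with their derivatives, the function $v_u(x):=\bE(\varphi(Z_u)\mid Z_0=x)$ is of class $C^{1,2}$ and solves the backward Kolmogorov equation, which here is $\d_uv_u=\cL_cv_u$. This fact requires no ellipticity \cite[Chapter~5, Section~6]{F}, and angular coordinates are covered by periodic extension. Hence $f_*\d_uv_u$ is the divergence of a vector field which vanishes outside the support of $c$, so that $\int f_*v_u$ does not depend on $u$. Therefore,
$$
  \bE(\varphi(Y_u);\,u<\zeta_k)\le\bE\varphi(Z_u)=\int f_*v_u=\int f_*\varphi,
$$
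and (\ref{sub}) follows as $k\to\infty$.
\end{proof}

\section{Decrement of $\chi^2$-Divergence}
\label{sec:dec}

The following inequality shows that $K$ is nonincreasing and will also settle the case of equality.

\begin{lem}
\label{lem:dec}
Under the conditions (\ref{ass}), for any $s,u\ge0$,
\begin{equation}
\label{dec}
  \bE\big((\theta_{s+u}(Y_u)-\theta_s(Y_0))^2;\,u<\zeta\big)\le K(s)-K(s+u).
\end{equation}
\end{lem}

\begin{proof}
Weighting the probability measure by $\theta_s(Y_0)$ changes the PDF of $Y_0$ to $f_s$ and leaves the driving noise an independent Wiener process. Under the weighted measure, $Y$ therefore has the law of $(X_{s+u})_{u\ge0}$, whence
$$
  \bE\big(\theta_s(Y_0)\theta_{s+u}(Y_u);\,u<\zeta\big)=\bE\theta_{s+u}(X_{s+u})=R(s+u).
$$
Also, $\bE(\theta_{s+u}(Y_u)^2;u<\zeta)\le R(s+u)$ by Lemma~\ref{lem:inv}, and $\bE(\theta_s(Y_0)^2)=R(s)$. Expanding the square bounds the left-hand side of (\ref{dec}) by $R(s+u)-2R(s+u)+R(s)=K(s)-K(s+u)$.
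\end{proof}

\section{Strict Monotonicity of $\chi^2$-Divergence}
\label{sec:strict}

In view of the remarks after (\ref{ass}), the following theorem contains \cite[Theorem~3]{V26}.

\begin{thm}
\label{th:main}
Suppose the state PDF of the DSH system (\ref{H}), (\ref{SDE}) satisfies (\ref{ass}). Then $K(t)<K(s)$ whenever $0\le s<t$ and $f_s\ne f_*$. In particular, $K$ and Renyi's relative entropy $\ln(1+K)$ are strictly decreasing until $f_*$ is reached.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:dec}, $K$ is nonincreasing. Suppose $K(t)=K(s)$, so that $K$ is constant on $[s,t]$. Then (\ref{dec}) implies that, almost surely,
$$
  \theta_{s+u}(Y_u)=\theta_s(Y_0),\qquad 0\le u<\min(t-s,\zeta),
$$
first for rational $u$ and then for all $u$ by continuity. On the other hand, the Ito lemma gives
$$
  \rd\theta_{s+u}(Y_u)=(\d_u\theta_{s+u}+\cL\theta_{s+u})(Y_u)\,\rd u+(\d_p\theta_{s+u}^\rT\sqrt G)(Y_u)\,\rd W_u.
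$$
A constant process has zero quadratic variation. Hence the diffusion coefficient vanishes for almost all $u$ in the above interval, and then so does the drift. Both are continuous in $u$, so they vanish at $u=0$ almost surely. Since $Y_0$ has an everywhere positive PDF, $\theta$ is smooth and $G$ is nonsingular,
\begin{equation}
\label{two}
  \d_p\theta_s=0,\qquad \d_s\theta_s+p^\rT M^{-1}\d_q\theta_s=0
\end{equation}
everywhere in $\cX$. Here, the first equality has been used in order to evaluate $\cL\theta_s$ in the second.

The same reasoning applies with any time in $[s,t)$ in place of $s$, so that $\d_p\d_s\theta_s=0$. Differentiating the second equality in (\ref{two}) with respect to $p$ now yields $M^{-1}\d_q\theta_s=0$. Thus $\theta_s$ is constant on the connected space $\cX$. Since $f_s$ and $f_*$ both integrate to one, $f_s=f_*$.
\end{proof}

\section{Dissipation Break Times}
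\label{sec:break}

In \cite{V26}, strict monotonicity is deduced from properties of the \emph{break times}, at which $\dot K=0$. These properties are of independent interest, and they also follow from (\ref{dec}).

Note that $\d_p\theta_s=0$ everywhere if and only if $f_s(q,p)=g_s(q)h_*(p\mid q)$, where $g_s$ is the position PDF and $h_*(\cdot\mid q)$ is the Gaussian PDF with zero mean and covariance matrix $M(q)/\beta$. For $g_s>0$, this is the condition of \cite[Theorem~2]{V26} that the conditional momentum PDF be at equilibrium.

\begin{thm}
\label{th:break}
In addition to the conditions of Theorem~\ref{th:main}, suppose $t\mapsto\theta_t$ is differentiable as a map from $\mR_+$ to $L^2(\cX,f_*\rd x)$. Then, for any $s\ge0$,
\begin{equation}
\label{rate}
  \dot K(s)\le-\int\|\d_p\theta_s\|_G^2f_*,
\end{equation}
and $\dot K(s)=0$ if and only if $\d_p\theta_s=0$ everywhere. Any such $s$ with $f_s\ne f_*$ is an isolated zero of $\dot K$.
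\end{thm}

\begin{proof}
Fix $x\in\cX$ and $k$ with $x\in B_k$, and let $\bE_x$ be the expectation for the solution started at $Y_0=x$. Put $\psi_u(y):=c(y)(\theta_{s+u}(y)-\theta_s(x))^2$, where $c:\cX\to[0,1]$ is smooth, has compact support in $B_k$ and equals $1$ near $x$. At $u=0$ and $y=x$, the function $\psi$ vanishes, while $(\d_u+\cL)\psi=\|\d_p\theta_s(x)\|_G^2$ by (\ref{L}). Since $\psi$ also vanishes on the boundary of $B_k$, the Ito lemma and bounded convergence give
\begin{align*}
  \bE_x\big((\theta_{s+u}(Y_u)-\theta_s(x))^2;\,u<\zeta\big)
  &\ge\bE_x\psi_{u\wedge\zeta_k}(Y_{u\wedge\zeta_k})
   =\bE_x\int_0^{u\wedge\zeta_k}(\d_w\psi_w+\cL\psi_w)(Y_w)\,\rd w\\
  &=u\|\d_p\theta_s(x)\|_G^2+o(u),\qquad u\downarrow0.
\end{align*}
Divide by $u$ and integrate against $f_*(x)\rd x$. Fatou's lemma and (\ref{dec}) then yield (\ref{rate}). In particular, $\dot K(s)=0$ implies that $\d_p\theta_s=0$ everywhere.

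Conversely, suppose $\d_p\theta_s=0$ everywhere. For smooth $\varphi$ of compact support, the Ito lemma and (\ref{div}) give $\int\varphi\,\d_tf_t=\int f_t\cL\varphi=\int\varphi\,\div(f_*A^\rT\theta_t')$. This is the FPKE $\d_t\theta_t=f_*^{-1}\div(f_*A^\rT\theta_t')$, whose operator is (\ref{L}) with the sign of the Poisson bracket reversed. At time $s$, it reduces to
\begin{equation}
\label{odd}
  \d_s\theta_s=-p^\rT M^{-1}\d_q\theta_s.
\end{equation}
The $L^2$-derivative of $\theta$ agrees almost everywhere with its pointwise time derivative. Hence $\dot K(s)=2\int f_*\theta_s\d_s\theta_s$, and the integral converges absolutely. By (\ref{odd}), its integrand is odd in $p$, so that $\dot K(s)=0$.

Finally, at any such $s$, differentiation of (\ref{odd}) with respect to $p$ shows that
\begin{equation}
\label{lim}
  \lim_{t\to s}\frac{\d_p\theta_t(x)}{t-s}=-M(q)^{-1}\d_q\theta_s(x),\qquad x\in\cX.
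\end{equation}
If $f_s\ne f_*$, then $\theta_s$ is not constant, and the limit is nonzero at some $x$. For all $t\ne s$ close enough to $s$, we then have $\d_p\theta_t(x)\ne0$, and hence $\dot K(t)<0$ by (\ref{rate}).
\end{proof}

The cubic behaviour of $K$ at a nonequilibrium break time $s>0$ follows as well, provided $K$ is three times continuously differentiable, as it is in \cite{V26}. Since $\dot K$ has a maximum at $s$, we have $\ddot K(s)=0$. Then (\ref{rate}), (\ref{lim}) and Fatou's lemma give
$$
  \dddot K(s)=2\lim_{t\to s}\frac{\dot K(t)}{(t-s)^2}\le-2\int\|M^{-1}\d_q\theta_s\|_G^2f_*<0.
$$
The auxiliary Lemma~7 of \cite{V26} states this bound as an equality. We have not rederived that equality or the relations for the position and momentum components of $K$, since neither theorem above involves them.

\section{Conclusion}
\label{sec:conc}

For DSH systems which satisfy the Einstein relation and have a smooth state PDF with finite $\chi^2$-divergence, we have obtained strict pre-equilibrium decay of the divergence from the subinvariance of the equilibrium measure, the expansion of a square and the Ito lemma. The BKL mechanism appears here at the level of trajectories: a lasting break would make the PDF ratio an integral of motion, and the only smooth integrals of motion are constants. Under mean-square differentiability of the ratio in time, we have also identified the break times and shown that the nonequilibrium ones are isolated. Like the theorem of \cite{V26}, these results concern monotonicity and make no assertion about the limit of $K$ or the rate of its decay in the long run.

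\begin{thebibliography}{99}

\bibitem{AE}
A.Arnold, and J.Erb, Sharp entropy decay for hypocoercive and non-symmetric Fokker-Planck equations with linear drift, preprint: {\tt arXiv:1409.5425}, 2014.

\bibitem{BK}
E.A.Barbashin, and N.N.Krasovskii, On the stability of motion in the large, \textit{Dokl. Akad. Nauk SSSR}, vol. 86, no. 6, 1952, pp. 453--456.

\bibitem{DV}
L.Desvillettes, and C.Villani, On the trend to global equilibrium in spatially inhomogeneous entropy-dissipating systems: the linear Fokker-Planck equation, \textit{Comm. Pure Appl. Math.}, vol. 54, no. 1, 2001, pp. 1--42.

\bibitem{FJ}
J.Fontbona, and B.Jourdain, A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations, \textit{Ann. Probab.}, vol. 44, no. 1, 2016, pp. 131--170 (numbering as in {\tt arXiv:1107.3300}).

\bibitem{F}
A.Friedman, \textit{Stochastic Differential Equations and Applications}, vol. 1, Academic Press, New York, 1975.

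\bibitem{IW}
N.Ikeda, and S.Watanabe, \textit{Stochastic Differential Equations and Diffusion Processes}, 2nd Ed., North-Holland, Amsterdam, 1989.

\bibitem{L}
J.P.LaSalle, Some extensions of Liapunov's second method, \textit{IRE Trans. Circuit Theory}, vol. 7, 1960, pp. 520--527.

\bibitem{LST}
H.Lee, W.Stannat, and G.Trutnau, Analytic theory of It\^o-stochastic differential equations with non-smooth coefficients, preprint: {\tt arXiv:2012.14410}, 2020.

\bibitem{LL}
B.Li, and J.Lu, Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics, preprint: {\tt arXiv:2605.25083}, 2026.

\bibitem{MCF}
Y.-A.Ma, T.Chen, and E.B.Fox, A complete recipe for stochastic gradient MCMC, preprint: {\tt arXiv:1506.04696}, 2015.

\bibitem{PW}
Y.Polyanskiy, and Y.Wu, \textit{Information Theory}, Cambridge University Press, 2025.

\bibitem{V23}
I.G.Vladimirov, Position-momentum conditioning, relative entropy decomposition and convergence to equilibrium in stochastic Hamiltonian systems, preprint: {\tt arXiv:2312.09475}, 2023.

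\bibitem{V26}
I.G.Vladimirov, Renyi's relative entropy Lyapunov functional for convergence to invariant measure in dissipative stochastic Hamiltonian systems, preprint: {\tt arXiv:2609.16297}, 2026.

\end{thebibliography}
\end{document}
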